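# Where Must the Bits Be Stored? A Principal-Minor Criterion for Per-node Feature Compression under Linear Graph Aggregation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressed GNN features must be decodable one node at a time. The two-level system F²CGT gives different nodes different bit-widths, and analyzes them under independent rounding errors. We ask which assignments of bit-widths suffice when the offline encoder may coordinate the errors. For features in $[0,1]$ and decoding by per-node table lookup, we answer this up to an additive overhead at each node. A randomized encoder can keep the second-moment matrix of the errors below a target $\Sigma$ with diagonal at most 1, using $b_j$ bits at node $j$, essentially when every principal minor satisfies $\det\Sigma_A\ge 4^{-\sum_{j\in A}b_j}$. The condition is necessary up to 2.05 bits per node and sufficient up to $\frac12\log_2\ln(3+\|\Sigma\|)+22$ bits per node. The growing term is optimal for codes that, like ours, never err by more than 1. This encoder is not efficient, but a polynomial-time one has overhead $\log_2\ln(8n)+8$ on $n$ nodes. For linear aggregation, it follows that non-seed nodes need on average only a fraction of the seed bit-width, plus a constant. We also obtain near-optimal widths for given access frequencies, and matching bounds on the decay of error with depth.

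## 1 INTRODUCTION

Node features make up most of the data moved in GNN training over large graphs. F²CGT [1] compresses them once, before training. Since a mini-batch touches an unpredictable set of nodes, each node has its own fixed-length record and is decoded from that record alone.

This layout lets the bit-width vary across nodes. F²CGT gives more bits to seed nodes, whose features enter the model directly. The other nodes get fewer, since their errors are averaged. Its analysis assumes that errors at different nodes are independent. However, only the decoder has to work node by node. The encoder sees the whole graph, so it can use the bits of one node to cancel the error of another.

In this paper, we ask how far this exchange can go: *for a given accuracy requirement, which vectors of per-node bit-widths are possible?* Existing theory covers other regimes. Noise shaping on graphs [3, 4] uses one uniform alphabet everywhere. WaterSIC [5] nearly minimizes the total rate, using variable-length codes and per-coordinate rates dictated by an elimination order. We know of no earlier description of the feasible widths for fixed-length records and worst-case features.

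We show that there is one constraint for each set of nodes: its total number of bits must pay for the corresponding principal minor of the error matrix. Our contributions are:

- **A criterion.** For bounded features, the minor inequalities are necessary and sufficient up to an additive overhead per node. The overhead is an absolute constant when $\|\Sigma\|\le1$. For codes with bounded errors, its worst-case value is $\frac12\log_2\ln(3+\|\Sigma\|)$ up to an additive constant (Section 3).
- **A construction.** Each node stores at most two integers with power-of-two scales, and a polynomial-time scheduler finds the scales. An extension of the recent proof of the Komlós conjecture shows that overflow can always be avoided (Section 4).
- **Three consequences for linear aggregation.** The relation between the two levels is multiplicative, whereas F²CGT's rule is additive. A convex program gives the least loading traffic, up to the overhead. With $B\ge46$ bits per node, $L$ rounds of GCN aggregation on an undirected graph of minimum degree $d$ leave error at most $(0.54L/(Bd))^{L/2}$. For $B\le L\le Bd$ this is worst-case optimal apart from the constant 0.54 (Section 5).

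The results are theoretical. Our additive constants are not optimized, and are too large for the widths of four bits or less used in F²CGT's experiments.

## 2 BACKGROUND AND MOTIVATION

### 2.1 Per-node Feature Compression

Let $V=\{1,\dots,n\}$. We compress each feature column separately, so the input is a vector $x\in[0,1]^n$. We write $\log$ for $\log_2$ and $\|\cdot\|$ for the Euclidean or operator norm. For $A\subseteq V$, let $b(A)=\sum_{j\in A}b_j$, and let $\Sigma_A$ be the principal submatrix of $\Sigma$ on $A$.

**Lookup codes.** A *lookup code* with widths $b\in\mathbb R^n$ consists of tables $\mathcal C_j\subset\mathbb R$ with $|\mathcal C_j|\le2^{b_j}$, and a measurable, possibly randomized encoder $x\mapsto q\in\mathcal C_1\times\dots\times\mathcal C_n$. Node $j$ stores the index of $q_j$. The tables do not depend on $x$.

The code is *stable* if $\|q-x\|_\infty\le1$ always. For instance, every code whose tables lie in $[0,1]$ is stable.

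**Accuracy.** A *target* is a positive definite matrix $\Sigma$ with diagonal entries at most 1. A code *attains* $\Sigma$ if it is stable and
$$\mathbb E\,(q-x)(q-x)^\top\preceq\Sigma\qquad\text{for every }x\in[0,1]^n.$$
Every linear aggregate $\langle m,x\rangle$ then has mean squared error at most $m^\top\Sigma m$.

**Scope.** This covers mean, sum and GCN aggregation at any depth, over full neighborhoods or samples fixed offline. The bounds pass through any Lipschitz network applied afterwards. With fresh neighbor sampling, they control the error in the expected aggregate, and sampling variance remains. We make no claim about nonlinearities between aggregation rounds.

### 2.2 The Two-level Rule

F²CGT derives the seed compression ratio $r'$ from the ratio $r$ of the other nodes, the fan-out $f$ and a knob $k$ [1, Section 4.4]. In terms of the widths $32/r'$ and $32/r$, its formula reads
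$$b_{\rm seed}=b_{\rm other}+\tfrac12\log f+\tfrac k2.\tag{1}$$
This matches independent errors, since averaging $f$ of them gains $\frac12\log f$ bits.

### 2.3 Goals and Challenges

**Observation.** Suppose that only the mean of $f$ nodes is needed. One node could store all its digits, or each node could store a different group of digits. In the second case, the widths of the nodes add up.

**Challenges.** Two obstacles arise on a general graph. First, neighborhoods overlap, so a digit that repairs one aggregate disturbs others. Second, corrections accumulate and can push a value outside its table. Guarding against this by a union bound makes the overhead grow with $n$.

## 3 THE PRINCIPAL-MINOR CRITERION

### 3.1 Design Rationale

The decoded values on a set $A$ depend only on the $b(A)$ bits stored there. If the errors on $A$ occupy a small ellipsoid, then many translates of it are needed to cover $[0,1]^A$. This gives one volume constraint per set. We show that these constraints are nearly the only obstruction.

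### 3.2 Admissible Widths

We call $b$ *admissible* for $\Sigma$ if
$$\det\Sigma_A\ge4^{-b(A)}\qquad\text{for every nonempty }A\subseteq V.\tag{2}$$
Two explicit choices will be useful.

**Lemma 3.1.** *Let $g\sim N(0,\Sigma)$ with $\Sigma$ positive definite. Both of the following are admissible:*

*(a) $b_j=-\frac12\log\operatorname{Var}(g_j\mid g_1,\dots,g_{j-1})$;*

*(b) $b_j=-\frac12(\log\Sigma)_{jj}$, where $\log\Sigma$ is the matrix logarithm.*

*Proof.* (a) We have $\det\Sigma_A=\prod_{j\in A}\operatorname{Var}(g_j\mid g_i:i\in A,\ i<j)$, and further conditioning only lowers each factor.

(b) Let $(y_i)$ be an orthonormal eigenbasis of $\Sigma_A$, extended by zeros. Jensen's inequality gives $\log(y_i^\top\Sigma y_i)\ge y_i^\top(\log\Sigma)y_i$. Sum over $i$. ∎

### 3.3 Theoretical Analysis

**Theorem 3.2 (Necessity).** *Take any lookup code with widths $b$. Let $x$ be uniform on $[0,1]^n$ and put $\bar\Sigma=\mathbb E(q-x)(q-x)^\top$. Then $(b_j+2.05)_j$ is admissible for $\bar\Sigma$, and hence for every target that the code attains.*

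**Theorem 3.3 (Sufficiency).** *Let $b$ be admissible for a target $\Sigma$.*

*(a) Some lookup code attains $\Sigma$ with widths*
$$b_j+\tfrac12\log\ln(3+\|\Sigma\|)+22.$$
*In particular, $b_j+23$ suffices if $\Sigma\preceq I$.*

*(b) Some lookup code attains $\Sigma$ with widths $b_j+\log\ln(8n)+8$, and its construction and encoder take an expected number of real arithmetic operations polynomial in $n$ and $\log(1/\lambda_{\min}(\Sigma))$.*

*Remark.* The two theorems also handle any list of requirements $\mathbb E\langle m_i,q-x\rangle^2\le\epsilon_i^2$. If a stable code meets them, then $\bar\Sigma$ is a target with $m_i^\top\bar\Sigma m_i\le\epsilon_i^2$. Conversely, attaining any such target meets them. Since (2) is jointly convex in $(b,\Sigma)$, the feasible widths form a convex set, up to the overhead.

**Theorem 3.4 (Optimality of the overhead).** *There are targets with arbitrarily large $\|\Sigma\|$, and admissible widths $b$, such that every lookup code attaining $\Sigma$ has width at least $b_j+\frac12\log\ln(3+\|\Sigma\|)-3$ at some node $j$.*

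Section 4 proves Theorem 3.3 from one balancing lemma. That lemma and the lower bounds are proved in the supplemental material below.

## 4 DESIGN OF THE CODE

### 4.1 Overview

We model the desired error by $g\sim N(0,\Sigma)$. Suppose that nodes are rounded one after another, each correcting its predecessors. The step size of node $j$ is then proportional to the conditional standard deviation of $g_j$, which gives the widths of Lemma 3.1(a). Moving a node earlier makes it cheaper and makes other nodes more expensive.

To reach all admissible widths, we let a node act twice, first coarsely and then finely. This is the rate-splitting idea of [6, 7]. A scheduler decides when each node acts.

### 4.2 Offline Scheduling

Let $\kappa\ge0$ be the least integer with $4^{-\kappa}\le\lambda_{\min}(\Sigma)$. Let $\nu_1,\dots,\nu_n$ be independent standard Gaussians, independent of $g$.

**Schedules.** A schedule gives node $j$ a round $t_j\in\{0,1,\dots\}$ and a noise level $\sigma_j\in\{\infty,1,\frac12,\dots,2^{-\kappa}\}$. Rounds run in *decreasing* order. Within each round, all nodes take turns in order of index. Node $j$ reveals $g_j$ in round $t_j$. If $\sigma_j<\infty$, it also reveals a *preview* $g_j+\sigma_j\nu_j$ in the preceding round $t_j+1$.

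Let $v_j$ be the variance of $g_j$ given everything that *other* nodes reveal before its turn in round $t_j+1$. Define $w_j$ in the same way for round $t_j$. Then
$$4^{-\kappa}\le 1/(\Sigma^{-1})_{jj}\le w_j\le v_j\le1.$$
The *load* of node $j$ is
$$r_j=\frac12\log\frac{1+\sigma_j^2/w_j}{v_j+\sigma_j^2},\tag{3}$$
read as $\frac12\log(1/w_j)$ when $\sigma_j=\infty$.

The *innovation* of a revealed variable is its variance given all earlier ones. A node without a preview has innovation $w_j=4^{-r_j}$. A node with a preview has the two innovations
$$v_j+\sigma_j^2\quad\text{and}\quad\frac{w_j\sigma_j^2}{w_j+\sigma_j^2},\qquad\text{with product }\sigma_j^24^{-r_j}.\tag{4}$$

**Algorithm 1: Width Scheduling**

```
Input: target Σ, admissible widths b
t_j ← 0 and σ_j ← ∞ for all j
while some node j has r_j > b_j + 1:        ▷ advance j
    if σ_j = ∞:              σ_j ← 1
    else if σ_j > 2^(−κ):    σ_j ← σ_j / 2
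    else:                    t_j ← t_j + 1,  σ_j ← ∞
return (t, σ)
```

**Lemma 4.1.** *Algorithm 1 stops after at most $n^2(\kappa+2)$ advances, with $r_j\le b_j+1$ for all $j$.*

*Proof.* We use three facts.

(i) *Advancing $j$ lowers $r_j$ by at most 1.* The first two kinds of advance leave $v_j$ and $w_j$ unchanged. Passing from $\infty$ to 1 multiplies $4^{r_j}$ by $(w_j+1)/(v_j+1)\ge\frac12$. Halving $\sigma_j$ multiplies it by at least $\frac14$. Before an advance of the third kind, $\sigma_j^2\le w_j$, so $4^{r_j}\le2/v_j$. Afterwards $4^{r_j}$ is the reciprocal of the old $v_j$.

(ii) *Advancing $j$ lowers no other load.* At any given moment, node $j$ has revealed $g_j$ with some noise level in $[0,\infty]$, and an advance never raises this level. A noisier observation can be simulated from a cleaner one. Thus $v_i$ and $w_i$ cannot increase for $i\ne j$, and (3) is nonincreasing in both.

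(iii) *If all nodes of $A$ finish before any other node reveals anything, then $r(A)=-\frac12\log\det\Sigma_A$.* The product of their innovations is the covariance determinant of their revealed variables. This determinant equals $\det\Sigma_A\prod_{j\in A,\,\sigma_j<\infty}\sigma_j^2$. Now apply (4).

By (i) and (ii), every node that has ever advanced satisfies $r_j>b_j$. Suppose that at some point an integer $t\ge0$ equals no $t_j$, while $A=\{j:t_j>t\}$ is nonempty. The nodes of $A$ act in rounds at least $t+1$, and the others act in rounds at most $t$. So (iii) and (2) give $r(A)\le b(A)$. But every node of $A$ has advanced, a contradiction.

The values $t_j$ therefore always form an initial segment of the nonnegative integers, and $t_j\le n-1$. Every $\kappa+2$ advances of a node raise its $t_j$ by one, which gives the bound. ∎

### 4.3 Table Design

List the $N\le2n$ revealed variables in time order. Their covariance is nonsingular. Write it as $FF^\top$, with $F$ lower triangular and $F_{ii}>0$. Then $F_{ii}^2$ is the $i$-th innovation.

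Let $G_j$ be the row of $F$ belonging to $g_j$. Write the row belonging to its preview, if there is one, as $G_j+\sigma_jJ_j$. The matrices with rows $G_j$ and $J_j$ satisfy
$$GG^\top=\Sigma,\qquad JJ^\top=I,$$
because $J_j$ represents $\nu_j$. All their rows have norm at most 1.

Fix $R\ge1$ and $\delta>0$ with $R\delta\le1$. Let $\Delta_i$ be the largest integer power of two not exceeding $\delta F_{ii}$. Let $\tilde x\in\mathbb R^N$ repeat $x_j$ at each position belonging to node $j$. We call $u\in\mathbb R^N$ *valid* if
$$z=\tilde x+Fu\in\Delta_1\mathbb Z\times\dots\times\Delta_N\mathbb Z.$$
Since $F$ is triangular, this means that
$$u_i\in\theta_i(u_1,\dots,u_{i-1})+\delta_i\mathbb Z,\qquad\delta_i=\Delta_i/F_{ii}\le\delta,\tag{5}$$
for certain functions $\theta_i$ that depend on $x$. We take $q_j$ to be the entry of $z$ at the position of $g_j$. Thus $q-x=Gu$.

We call $u$ *safe* if $\|Gu\|_\infty\le1$ and $\|Ju\|_\infty\le R\delta$.

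**Lemma 4.2.** *There are tables with $|\mathcal C_j|\le120(R/\delta)2^{b_j}$ that contain $q_j$ for every $x$ and every valid, safe $u$.*

*Proof.* Suppose that node $j$ has its preview at position $i$ and reveals $g_j$ at position $i'$. Safety gives $z_i\in[-2,3]$ and $|q_j-z_i|\le R\delta\sigma_j$. By (4), $F_{i'i'}\le\sigma_j\le F_{ii}\le\sqrt2$. In particular, $\Delta_i$ is a multiple of $\Delta_{i'}$. So we may take
$$\mathcal C_j=\big(\Delta_i\mathbb Z\cap[-2,3]\big)+\big(\Delta_{i'}\mathbb Z\cap[-R\delta\sigma_j,R\delta\sigma_j]\big).$$
The first set has at most $10/(\delta F_{ii})+1\le12/(\delta F_{ii})$ elements. The second has at most $4R\sigma_j/F_{i'i'}+1\le5R\sigma_j/F_{i'i'}$. By (4), the product of these bounds is $60(R/\delta)2^{r_j}$.

For a node without a preview, the first set alone suffices and has at most $(12/\delta)2^{r_j}$ elements. Finally, $r_j\le b_j+1$. ∎

A node is thus decoded by scaling two integers by powers of two and adding them. Its table is specified by three exponents, shared by all feature columns.

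### 4.4 Encoding

It remains to find a random valid, safe $u$ with $\mathbb Euu^\top\preceq I$. The code is then stable, and $\mathbb E(q-x)(q-x)^\top\preceq GG^\top=\Sigma$.

**Proof of Theorem 3.3(b).** Take $R=\sqrt{2\ln(8n)}$ and $\delta=1/R$. For $i=1,\dots,N$, choose $u_i$ from the two values in (5) that enclose 0, with conditional mean zero. These are martingale differences bounded by $\delta$, so $\mathbb Euu^\top\preceq\delta^2I$.

By Azuma's inequality, each of the at most $2n$ safety constraints fails with probability at most $2e^{-R^2/2}=1/(4n)$. Repeat until $u$ is safe. This takes at most two trials in expectation, and the result has second moment at most $2\delta^2I\preceq I$. Lemma 4.2 gives $|\mathcal C_j|\le240\ln(8n)\,2^{b_j}$. The loads and $F$ are computed by Gaussian elimination, so Lemma 4.1 gives the running time. ∎

For part (a), we replace the union bound by the following lemma.

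**Lemma 4.3 (Balancing).** *Let $\tau=\sqrt{\ln(3+\|\Sigma\|)}$. For every $x$ and every positive semidefinite $Q$ of trace 1, some valid $u$ satisfies*
$$\|Gu\|_\infty\le168\,\delta\tau,\qquad\|Ju\|_\infty\le168\,\delta,\qquad u^\top Qu\le(168\,\delta)^2.$$

**Proof of Theorem 3.3(a).** Take $R=168$ and $\delta=1/(168\tau)$, noting that $\tau\ge1$. For fixed $x$ there are finitely many valid, safe vectors, because safety bounds $z$. By Lemma 4.3, for every $Q$ one of them has $u^\top Qu\le1$.

By the minimax theorem, a single distribution on these vectors has $\mathbb Eu^\top Qu\le1$ for all such $Q$. That is, $\mathbb Euu^\top\preceq I$. The conditions on the distribution are semialgebraic in $x$, so it can be chosen measurably. Lemma 4.2 gives $|\mathcal C_j|\le120\cdot168^2\,\tau2^{b_j}\le\tau2^{b_j+22}$. ∎

## 5 ANALYTICAL EVALUATION

We apply the criterion to three design questions raised by F²CGT. The upper bounds use Theorem 3.3(a). Each has a polynomial-time version with the overhead of part (b).

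### 5.1 Seed and Non-seed Widths

Let $T\subsetneq V$ be the seeds, and let $P$ be any aggregation matrix, directed or not. Let $U$ be the span of the seed rows of $I,P,\dots,P^L$, and let $\Pi$ be the orthogonal projection onto $U$. Seeds have $\Pi_{jj}=1$. The average of $\Pi_{jj}$ over the other nodes is
$$\rho=\frac{\dim U-|T|}{n-|T|}\le\frac{L|T|}{n-|T|}.$$
We say that a code has *precision* $\beta\ge0$ if $\mathbb E\langle m,q-x\rangle^2\le4^{-\beta}\|m\|^2$ for all $m\in U$ and all $x$.

**Corollary 5.1.**

*(a) Some stable lookup code has precision $\beta$ and widths $\beta\Pi_{jj}+23$.*

*(b) Every stable lookup code of precision $\beta$ has width at least $\beta-3$ at each seed, and average width at least $\rho\beta-3$ on the other nodes.*

*(c) If its errors are also uncorrelated, in the sense that $\bar\Sigma$ is diagonal, then $b_j\ge\beta-\frac12\log(1/\Pi_{jj})-3$ whenever $\Pi_{jj}>0$.*

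*Proof.* (a) Apply Lemma 3.1(b) and Theorem 3.3(a) to $\Sigma=4^{-\beta}\Pi+(I-\Pi)$.

(b) A seed has $\bar\Sigma_{jj}\le4^{-\beta}$, so Theorem 3.2 gives the first claim. Now let $A=V\setminus T$. The space $U\cap\mathbb R^A$ has dimension $n'=\rho|A|$. Extend an orthonormal basis of it to one of $\mathbb R^A$. In this basis, $n'$ diagonal entries of $\bar\Sigma_A$ are at most $4^{-\beta}$, and the rest sum to at most $|A|$. Hadamard's inequality and $s\le e^{s-1}$ give $\det\bar\Sigma_A\le4^{-\beta n'}e^{n'}$. Theorem 3.2 yields $b(A)\ge\beta n'-3|A|$.

(c) Taking $m$ to be the $j$-th column of $\Pi$ gives $\Pi_{jj}^2\bar\Sigma_{jj}\le4^{-\beta}\Pi_{jj}$. Apply Theorem 3.2 to $\{j\}$. ∎

*Remark.* Suppose that $L=1$ and each seed averages $f$ non-seed neighbors of its own, so these have $\Pi_{jj}=1/f$. Part (c) then has the form of rule (1). Part (a) shows that, up to additive constants, joint encoding replaces that rule by
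$$b_{\rm seed}=f\cdot b_{\rm other}.$$
On a general graph, exactly two widths can be kept by choosing a threshold $\rho'\in(0,1)$. Nodes with $\Pi_{jj}\le\rho'$ get $\rho'\beta+23$ bits. At most $L|T|/\rho'$ non-seeds exceed the threshold, and they join the seed level.

### 5.2 Loading Traffic

Suppose that a fetch reads node $j$ with probability $p_j$, its hotness. Number the nodes so that $p_1\ge\dots\ge p_n$, and put $p_{n+1}=0$. Fix finitely many requirements $\mathbb E\langle m_i,q-x\rangle^2\le\epsilon_i^2$, with $\epsilon_i>0$. Define the convex program
$$\mathrm{OPT}=\inf\Big\{-\tfrac12\sum_{k=1}^n(p_k-p_{k+1})\log\det\Sigma_{\{1,\dots,k\}}\ :\ \Sigma\text{ a target},\ m_i^\top\Sigma m_i\le\epsilon_i^2\ \ \forall i\Big\}.$$

**Corollary 5.2.** *Among stable lookup codes meeting the requirements for all $x$, the infimum of the traffic $\sum_jp_jb_j$ lies between $\mathrm{OPT}-2.05$ and $\mathrm{OPT}+\frac12\log\ln(3+n)+22$.*

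*Proof.* We have $\sum_jp_jb_j=\sum_k(p_k-p_{k+1})\,b(\{1,\dots,k\})$ and $\sum_k(p_k-p_{k+1})k=1$. Theorem 3.2 gives the lower bound. The widths of Lemma 3.1(a) make (2) an equality on every prefix. Theorem 3.3(a) then gives the upper bound, since $\|\Sigma\|\le n$. ∎

*Remark.* For a fixed target, the hottest nodes should be rounded first, where they are cheapest. Colder nodes then store the corrections.

### 5.3 Equal Widths and Depth

Consider an undirected graph with degrees $d_j\ge d$, where $d$ is a positive integer. Its GCN matrix has $S_{ij}=1/\sqrt{d_id_j}$ on edges and zero elsewhere. On a regular graph, $S$ is mean aggregation.

**Corollary 5.3.** *Let $B\ge46$.*

*(a) Every such graph has a stable lookup code with $B$ bits per node such that, for all $x$, all nodes $j$ and all depths $L\ge1$,*
$$\Big(\mathbb E\,\big(S^L(q-x)\big)_j^2\Big)^{1/2}\le\Big(\frac{0.54\,L}{Bd}\Big)^{L/2}.$$

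*(b) There is an absolute $c>0$ such that, whenever $B\le L\le Bd$, some such graph has the following property. Every scheme storing $Bn$ bits, with any decoder, has on some input a root-mean-square error over nodes of at least $(cL/(Bd))^{L/2}$ in estimating $S^Lx$.*

*Proof of (a).* Take $\Sigma=2^{-BdS^2}\preceq I$. Since $(S^2)_{jj}=\sum_{i\sim j}1/(d_id_j)\le1/d$, Lemma 3.1(b) shows that width $B/2$ is admissible. Also $B/2+23\le B$, so Theorem 3.3(a) applies. The mean squared error at any node is at most
$$\|S^{2L}\Sigma\|\le\max_{s\ge0}s^L2^{-Bds}=\Big(\frac{L}{(e\ln2)Bd}\Big)^L.\qquad∎$$

Part (b) is proved in Supplement B.

*Remark.* Near depth $Bd$, the error is exponentially small in $Bd$. With uncorrelated errors, Theorem 3.2 shows that a $d$-node clique with self-loops has error $\Omega(2^{-B}/\sqrt d)$ at every depth.

## 6 RELATED WORKS

F²CGT [1] and its predecessor BiFeat [2] analyze feature quantization under independent errors. SGQuant [8] and A²Q [9] choose or learn node-dependent widths, without characterizing the feasible ones.

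Krahmer et al. [3] and Maly and Veselovska [4] correlate rounding errors to protect a spectral projection $\Pi$ of rank $r$. With $B$ bits per node, [4] obtains $\|\Pi(q-x)\|=O(\sqrt r\,2^{-B})$. The proof of Corollary 5.1(a) works for any projection. For $B>23$ it gives $\sqrt r\,2^{-(B-23)/\max_j\Pi_{jj}}$, so for incoherent projections the exponent is multiplied by the oversampling ratio. Their method, in turn, is efficient, uses one alphabet, and works at one bit.

Successive rounding goes back to Babai [10]. WaterSIC [5] combines it with unequal steps and entropy coding, and comes within about a quarter of a bit of the optimal average rate for Gaussian inputs at high rate. Its allocation corresponds to Lemma 3.1(a), and its constant is far better than ours. Theorem 3.3 reaches every admissible allocation, with fixed lengths and for every input.

Previews are an instance of rate splitting, due to Rimoldi and Urbanke [6]. The closest construction is that of Chen, Tian, Berger and Hemami [7], who combine splitting with Gram–Schmidt orthogonalization for entropy-coded multiple descriptions. The gap argument in Lemma 4.1 is modeled on push–relabel algorithms [11]. The ordering in Corollary 5.2 is Edmonds' greedy rule [12].

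Guo, Fang and Lu [13] proved the Komlós conjecture using densities that change little under shifts. Lemma A.1 below follows the max/min splitting argument of Karingula and Lovett [14]. We add two things: the allowed values of each coefficient may depend on the earlier ones, and a suitable density gives the factor $\sqrt{\ln(3+\|\Sigma\|)}$. Passing from balancing to a distribution by minimax follows Dadush et al. [15].

## 7 CONCLUSION

For bounded features and linear aggregation, principal minors determine the feasible per-node widths up to an additive overhead, whose worst-case growth we identified. Bits can be moved between nodes much more freely than an independence assumption suggests. It remains open whether the optimal overhead is attainable in polynomial time, and how small the additive constant can be made.

## SUPPLEMENTAL MATERIAL

### A Proof of the Balancing Lemma

Densities on $\mathbb R^N\times\{0,1\}^k$ are taken with respect to Lebesgue measure times counting measure.

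**Lemma A.1.** *Let $\varphi$ be a probability density on $\mathbb R^N\times\{0,1\}^k$ that has mean $\mu$ and vanishes outside a convex set $K\subseteq\mathbb R^{N+k}$. Let $\xi_1,\dots,\xi_m\in\mathbb R^N\times\{0\}^k$ satisfy $\|\varphi(\cdot+4\xi_i)-\varphi\|_1\le1$. For any functions $\vartheta_i:\mathbb R^{i-1}\to\mathbb R$, there are numbers $s_i\in\vartheta_i(s_1,\dots,s_{i-1})+\mathbb Z$ with $\mu+\sum_is_i\xi_i\in K$.*

*Proof.* We induct on $m$, for all $k$ at once. For $m=0$, the mean of a distribution on a finite-dimensional convex set lies in that set.

For $m\ge1$, put $\xi=\xi_m$ and add one binary coordinate:
$$\varphi'(y,0)=\tfrac12\max\{\varphi(y+2\xi),\varphi(y-2\xi)\},\qquad\varphi'(y,1)=\tfrac12\min\{\varphi(y+2\xi),\varphi(y-2\xi)\}.$$
This is a probability density with mean $(\mu,\gamma)$, where
$$\gamma=\tfrac12-\tfrac14\|\varphi(\cdot+4\xi)-\varphi\|_1\ge\tfrac14.$$
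Sorting two pairs of numbers does not increase the $\ell_1$ distance between them. Hence $\varphi'$ satisfies the shift hypothesis for the vectors $(\xi_i,0)$ with $i<m$.

Define
$$K'=\{(y,t):\ y+s\xi\in K\text{ and }y+(s+4t)\xi\in K\text{ for some }s\in\mathbb R\}.$$
This set is a projection of a convex set, so it is convex. If $\varphi'(y,0)>0$, one of $y\pm2\xi$ lies in $K$. If $\varphi'(y,1)>0$, both do. So $\varphi'$ vanishes outside $K'$.

By induction there are allowed $s_1,\dots,s_{m-1}$ such that $(y,\gamma)\in K'$ for $y=\mu+\sum_{i<m}s_i\xi_i$. Thus $\{s:y+s\xi\in K\}$ contains a closed interval of length $4\gamma\ge1$. This interval meets $\vartheta_m(s_1,\dots,s_{m-1})+\mathbb Z$, which gives $s_m$. ∎

**Proof of Lemma 4.3.** Let $a_1,a_2,\dots$ be the rows of $G$ and $J$. Put $c_i=2\tau$ for rows of $G$ and $c_i=2$ for rows of $J$.

*Step 1: a truncated Gaussian.* Let $\chi_i(s)=(1-r^3)_+^3$, where $r=(|s|-c_i)_+$. This function is even, log-concave and $C^2$. It equals 1 for $|s|\le c_i$, and it vanishes with its first two derivatives for $|s|\ge c_i+1$.

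Put $\psi_i=-\chi_i\cdot(\ln\chi_i)''$ where $\chi_i>0$, and $\psi_i=0$ elsewhere. Then $\psi_i$ vanishes unless $0<r<1$, and there
$$\psi_i=27r^4(1-r^3)+18r(1-r^3)^2\le45.$$
Define a probability density on $\mathbb R^N$ by
$$\varphi(y)\propto e^{-\|y\|^2/2}\prod_i\chi_i(\langle a_i,y\rangle).$$

*Step 2: tails.* Consider any density proportional to $e^{-\|y\|^2/2}\Phi(y)$, with $\Phi$ even, bounded and log-concave. Let $\Psi$ be the convolution of $\Phi$ with the standard Gaussian. It is even, and log-concave by Prékopa's theorem, so it is largest at 0. Completing the square gives
$$\mathbb Ee^{\langle a,y\rangle}=e^{\|a\|^2/2}\,\Psi(a)/\Psi(0)\le e^{\|a\|^2/2}.\tag{6}$$
In particular, $\varphi$ has covariance at most $I$.

Let $\mathbb E_i$ refer to the density obtained from $\varphi$ by omitting the factor $\chi_i$ and renormalizing. By (6), under this density $|\langle a_i,y\rangle|>c_i$ has probability at most $2e^{-c_i^2/2}\le\frac12$. Therefore
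$$\eta_i:=\frac{\mathbb E_i\,\psi_i(\langle a_i,y\rangle)}{\mathbb E_i\,\chi_i(\langle a_i,y\rangle)}\le180\,e^{-c_i^2/2}.$$

*Step 3: shifts.* The density $\varphi$ is $C^2$ with rapidly decaying derivatives, so $\int\partial_\xi^2\varphi=0$ for every $\xi$. Its first two derivatives vanish wherever $\varphi$ does. Integrating over $\{\varphi>0\}$, we obtain
$$\int\frac{(\partial_\xi\varphi)^2}{\varphi}=-\int\varphi\,\partial_\xi^2\ln\varphi=\|\xi\|^2+\sum_i\eta_i\langle a_i,\xi\rangle^2.$$
We have $\|G\|^2=\|\Sigma\|$, $\|J\|\le1$ and $e^{-2\tau^2}\|\Sigma\|=\|\Sigma\|/(3+\|\Sigma\|)^2\le\frac1{12}$. So the right side is at most $(1+15+180e^{-2})\|\xi\|^2\le49\|\xi\|^2$. By Cauchy–Schwarz,
$$\|\varphi(\cdot+\xi)-\varphi\|_1\le\|\partial_\xi\varphi\|_1\le7\|\xi\|.$$

*Step 4: balancing.* By Markov's inequality, $y^\top Qy\le8$ has probability at least $\frac78$ under $\varphi$. Let $\tilde\varphi$ be $\varphi$ conditioned on this event. Then $\|\tilde\varphi-\varphi\|_1\le\frac14$, so
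$$\|\tilde\varphi(\cdot+\xi)-\tilde\varphi\|_1\le\tfrac12+7\|\xi\|\le1\qquad\text{for }\|\xi\|\le\tfrac1{14}.$$
The density $\tilde\varphi$ is even, so its mean is 0. It vanishes outside the convex set
$$K=\{y:\ \|Gy\|_\infty\le3\tau,\ \|Jy\|_\infty\le3,\ y^\top Qy\le9\}.$$

Let $\xi_i$ be $\delta_i/(56\delta)$ times the $i$-th basis vector, so that $\|4\xi_i\|\le\frac1{14}$. Writing $u_i=\delta_is_i$ turns (5) into constraints of the form in Lemma A.1. That lemma gives a valid $u$ with $u/(56\delta)=\sum_is_i\xi_i\in K$, which is the claim. ∎

### B Proofs of the Lower Bounds

**Proof of Theorem 3.2.** Let $h$ denote differential entropy. The vector $q_A$ takes at most $2^{b(A)}$ values, and $h(x_A)=0$. Hence
$$b(A)\ge I(x_A;q_A)=-h(x_A-q_A\mid q_A)\ge-h(x_A-q_A)\ge-\tfrac12\log\det(2\pi e\,\bar\Sigma_A).$$
The last step is the Gaussian maximum-entropy bound, and $\frac12\log(2\pi e)<2.05$. If the code attains $\Sigma$, then $\bar\Sigma\preceq\Sigma$, so $\det\Sigma_A\ge\det\bar\Sigma_A$. ∎

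**Proof of Theorem 3.4.** Take nodes $1,\dots,k$, and one more node for each $s\in\{\pm1\}^k$. Let $g_1,\dots,g_k$ be independent $N(0,\frac12)$ variables, and put
$$g_s=k^{-1/2}\sum_{i\le k}s_ig_i+\zeta_s,$$
with independent $\zeta_s\sim N(0,2^{-k-1})$. The covariance $\Sigma$ is a target. It dominates a positive semidefinite matrix of rank $k$ and trace at least $2^{k-1}$, so $2^{k-1}/k\le\|\Sigma\|\le k+2^k$. Lemma 3.1(a) gives admissible widths with $b_1=\dots=b_k=\frac12$.

Suppose that a code attains $\Sigma$, and let $M$ be the largest size among its first $k$ tables. For each $i\le k$, choose $x_i\in[0,1]$ at distance at least $1/(2M)$ from $\mathcal C_i$. Choose the other entries of $x$ arbitrarily. The error $\varepsilon=q-x$ satisfies
$$\mathbb E\sum_s\Big(\varepsilon_s-k^{-1/2}\sum_is_i\varepsilon_i\Big)^2\le2^k\cdot2^{-k-1}<1.$$
So in some outcome every term is at most 1. In that outcome, let $s$ be the sign pattern of $(\varepsilon_1,\dots,\varepsilon_k)$. Stability gives $|\varepsilon_s|\le1$, and therefore
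$$\frac k{2M}\le\sum_{i\le k}|\varepsilon_i|\le2\sqrt k.$$
Thus $\log M-\frac12\ge\frac12\log k-\frac52$. The claim follows from $\ln(3+k+2^k)\le2k$. ∎

**Proof of Corollary 5.3(b).** Put $s=\lceil L/B\rceil$ and $k=\lceil d/s\rceil$. Then $s\le\min\{d,2L/B\}$ and $k\le2d/s$. Replace each vertex of the $k$-dimensional hypercube by $s$ copies, and each edge by a complete bipartite graph. The resulting graph has $n=s2^k$ nodes and degree $ks\ge d$.

The matrix $S$ has an eigenvalue $(\omega_1+\dots+\omega_k)/k$ for each $\omega\in\{\pm1\}^k$. By the Paley–Zygmund inequality, at least a twelfth of these have square at least $1/(2k)\ge s/(4d)$. Their eigenvectors span a space $W$ of dimension $N\ge n/(12s)$.

Let the rows of $O$ be an orthonormal basis of $W$. The projection of $[0,1]^n$ onto $W$ is a zonotope of volume
$$\sum_{|I|=N}|\det O_I|\ge\sum_{|I|=N}(\det O_I)^2=1,$$
where $O_I$ consists of the columns in $I$ and the equality is the Cauchy–Binet formula.

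Suppose that every $S^Lx$ lies within $\epsilon\sqrt n$ of one of $2^{Bn}$ outputs. Projecting onto $W$ and inverting $S^L$ there, we cover the zonotope by $2^{Bn}$ balls of radius $\varrho=\epsilon\sqrt n\,(4d/s)^{L/2}$. Each has volume at most $(\varrho\sqrt{2\pi e/N})^N$. Comparing volumes gives
$$\epsilon\ge\Big(\frac s{4d}\Big)^{L/2}\frac{2^{-12Bs}}{\sqrt{24\pi e\,s}}\ge\Big(\frac L{4Bd}\Big)^{L/2}\frac{2^{-24L}}{\sqrt{48\pi e\,L}}\ge\Big(\frac{cL}{Bd}\Big)^{L/2}$$
for an absolute constant $c>0$. ∎
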